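# A SHORT CONVERGENCE PROOF FOR THE MAYNE–POLAK EXACT PENALTY FUNCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mayne and Polak gave an exact penalty function algorithm, in a conceptual and an implementable version, for optimal control problems with control and terminal equality constraints. Their main theorem asserts that the penalty parameter stays bounded and that every accumulation point, in the sense of control measures, is feasible and satisfies a multiplier rule. We obtain both assertions, for both versions, by taking limits in one linear inequality. The assumptions are continuously differentiable data, linear growth, a compact convex control set, and the original constraint qualification imposed at relaxed controls. The original proof uses the qualification at relaxed controls but states it only for ordinary ones. An example shows that the theorem is false under the narrower hypothesis.

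## I. INTRODUCTION

This paper concerns the algorithm of Mayne and Polak [1] for minimizing a terminal cost $g^0(u)$ subject to a control constraint and terminal constraints $g(u)=0$. The algorithm takes descent steps for $g^0/c+\|g\|_\infty$, and raises $c$ whenever the predicted decrease is small compared with the constraint violation.

The main result of [1], Theorem 8, is reached in several stages. An algorithm model is quoted from [2]. Its hypotheses are verified by proving the continuity of four min-max functions and by constructing descent directions, separately near feasible and infeasible points. The analysis must then be repeated for the implementable version and, following [3], for relaxed controls. These repetitions are only indicated. The proof given here needs no algorithm model, no continuity of a min-max function and no construction of directions, and it is carried out once.

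The idea is easily seen when there is one constraint $g^1$. Let $d^j(u,w)$ be the derivative of $g^j$ at $u$ in the direction $w-u$, and let $\theta_c(u)\le 0$ be the value of the search direction sub-problem. That sub-problem is convex, so it has a multiplier $\mu\in[-1,1]$:

$$d^0(u,w)/c+\mu\,[g^1(u)+d^1(u,w)]\ \ge\ |g^1(u)|+\theta_c(u)\quad\text{for all admissible } w.$$

If $c$ settles down, the right side tends to zero, and $c\mu$ becomes a Lagrange multiplier in the limit. On the other hand, whenever $c$ is raised the right side exceeds $(1-1/c)|g^1(u)|$. The choice $w=u$ then shows that $\mu$ is within $1/c$ of the sign of $g^1(u)$. Hence, if $c\to\infty$, the cost term disappears while $\mu$ survives with the correct sign, and the limiting inequality contradicts the constraint qualification.

The ingredients are familiar. Taking limits of multipliers as a penalty grows is a classical device [4]; see [5] for exact penalties in general. A recent instance is [6, Theorem 9], where the iterates are exact stationary points of finite dimensional penalized problems. Here the device is applied to the linearized sub-problem, and the test of [1] itself keeps the multiplier from vanishing. The step length estimate is Armijo's [7], applied to a composite linearization of the kind also studied in [8].

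The closest later analysis known to us is that of Pytlak and Vinter [9], for a related algorithm. They too show that the optimality function and the constraint violation tend to zero along the whole sequence. Like [1], however, they bound $c$ by constructing directions which reduce the violation. Such a construction also appears in [10, Lemma 2]. Our account of [9] is from memory, and all statements about [1] refer to the 1976 memorandum.

The problem is stated in §II, the multiplier inequality is derived in §III, and the algorithm is given in §IV. In §V we prove Theorem 8 of [1], together with its $L_\infty$ counterparts, Theorems 5 and 6. The Appendix shows that Theorem 8 fails if the constraint qualification is assumed only at ordinary controls.

## II. THE PROBLEM AND ITS LINEARIZATION

Let $G$ be the set of measurable functions $u:[0,1]\to\Omega\subset\mathbb R^r$. The problem is

$$\min\{g^0(u)\mid g^j(u)=0,\ j=1,\dots,m,\ u\in G\},\tag{2.1}$$

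where $g^j(u)\triangleq h^j(x^u(1))$ and $x^u$ solves $\dot x=f(x,u(t),t)$, $x(0)=\xi\in\mathbb R^n$. The first three assumptions of [1] are in force throughout.

**Assumption 1:** $f$ and $h^0,\dots,h^m$ are of class $C^1$.

**Assumption 2:** For some $M$, $\|f(x,a,t)\|\le M(1+\|x\|)$ on $\mathbb R^n\times\Omega\times[0,1]$.

**Assumption 3:** $\Omega$ is a convex compact set.

A *relaxed control* is a measurable family $v=(v_t)_{t\in[0,1]}$ of probability measures on $\Omega$. The set of these is denoted by $\hat G$, and we regard $G$ as the subset consisting of families of point masses. We write $v_i\to v$, and speak of convergence *in the sense of control measures* (i.s.c.m.), if

$$\int_T\!\int_\Omega\phi(a,t)\,v_{i,t}(da)\,dt\ \to\ \int_T\!\int_\Omega\phi(a,t)\,v_t(da)\,dt\tag{2.2}$$

for every continuous $\phi$ and every interval $T\subset[0,1]$. Then (2.2) also holds for products $\phi(a,t)b(t)$ with $b$ bounded and measurable, because $b$ is an $L_1$ limit of continuous functions. In $G$, convergence in $L_\infty$ implies convergence i.s.c.m. We quote one standard fact.

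**Proposition 1** ([11, Chapter IV]): Every sequence in $\hat G$ has a subsequence which converges i.s.c.m. to an element of $\hat G$.

For $v\in\hat G$ and $w\in G$, let $x=x^v$ and $z=z^{v,w}$ solve

$$\dot x=\int_\Omega f(x,a,t)\,v_t(da),\qquad x(0)=\xi,\tag{2.3}$$

$$\dot z=\int_\Omega\big[f_x(x,a,t)z+f_u(x,a,t)(w(t)-a)\big]\,v_t(da),\qquad z(0)=0.\tag{2.4}$$

The first equation is locally Lipschitz in $x$ with linear growth, and the second is linear in $z$. Thus the solutions exist and are unique. By Gronwall's inequality they are bounded, and hence Lipschitz in $t$, uniformly in $v$ and $w$. For $j=0,\dots,m$ put

$$g^j(v)\triangleq h^j(x^v(1)),\qquad d^j(v,w)\triangleq\langle\nabla h^j(x^v(1)),z^{v,w}(1)\rangle,\tag{2.5}$$

and let $g\triangleq(g^1,\dots,g^m)$, $d\triangleq(d^1,\dots,d^m)$, $\gamma\triangleq\|g\|_\infty$. All these functions are bounded, $d^j(v,w)$ is affine in $w$, and $d^j(u,u)=0$ for $u\in G$. In the notation of [1], $d^j(u,w)=\langle\nabla g^j(u),w-u\rangle_2$, and the points $z^{v,w}(1)$, $w\in G$, form the set $\hat R(v)$.

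**Lemma 1:** For $j=0,\dots,m$:

(i) If $v_i\to v$, then $g^j(v_i)\to g^j(v)$ and $d^j(v_i,w)\to d^j(v,w)$ for each fixed $w\in G$.

(ii) $g^j(u+\lambda(w-u))=g^j(u)+\lambda d^j(u,w)+o(\lambda)$ as $\lambda\downarrow0$, uniformly in $u,w\in G$.

**Proof:** (i) By the Arzelà–Ascoli theorem it is enough to identify the limit $(x,z)$ of any uniformly convergent subsequence of $(x^{v_i},z^{v_i,w})$. Write (2.3) and (2.4) for $v_i$ in integral form. Replacing $(x^{v_i},z^{v_i,w})$ by $(x,z)$ in the integrands causes an error which tends to zero, by uniform continuity. The integrands are then sums of products $\phi(a,t)b(t)$, so (2.2) applies. Thus $(x,z)$ solves the equations for $v$, and equals $(x^v,z^{v,w})$.

(ii) Put $u_\lambda=u+\lambda(w-u)$, $x=x^u$ and $z=z^{u,w}$. Since $f_x$ and $f_u$ are uniformly continuous on bounded sets,

$$f(x+\lambda z,u_\lambda,t)=\dot x+\lambda\dot z+o(\lambda)$$

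uniformly in $u$, $w$ and almost all $t$. Gronwall's inequality gives $x^{u_\lambda}=x+\lambda z+o(\lambda)$, again uniformly. Now apply $h^j$, whose gradient is uniformly continuous on bounded sets. □

The *desirable set* $\hat\Delta$ of [1, (5.28)] consists of those $v\in\hat G$ for which $g(v)=0$ and, for some $\psi\in\mathbb R^m$,

$$d^0(v,w)+\langle\psi,d(v,w)\rangle\ge0\quad\text{for all } w\in G.\tag{2.6}$$

Its ordinary members form the set $\Delta\triangleq\hat\Delta\cap G$ of [1, (2.32)].

We call $v\in\hat G$ *regular* if, for every $\sigma\in\{-1,1\}^m$ satisfying $\sigma^jg^j(v)\ge0$ for all $j$, there is a $w\in G$ with

$$\max_{1\le j\le m}\ \sigma^j\big[g^j(v)+d^j(v,w)\big]<\gamma(v).\tag{2.7}$$

This is the condition "$\phi^I<0$ for all $I\in\mathcal J$" of [1], with sign vectors in place of index sets.

**Assumption 4:** Every $u\in G$ is regular.

**Assumption 4′:** Every $v\in\hat G$ is regular.

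These two assumptions are used only where named. Assumption 4 is the one printed in [1]. Assumption 4′ is the one used in §V of [1], where the proof of Lemma 3, which begins by invoking regularity of the limit, is applied to relaxed limits. The two coincide when $f$ is affine in the control, since $v$ and its mean then give the same solutions of (2.3) and (2.4).

## III. THE SEARCH DIRECTION SUB-PROBLEM AND THE STEP LENGTH

For $c>0$ and $u,w\in G$, define the penalty function, its predicted change, and the value of the sub-problem by

$$\gamma_c(u)\triangleq g^0(u)/c+\gamma(u),\tag{3.1}$$

$$\Pi_c(u,w)\triangleq d^0(u,w)/c+\|g(u)+d(u,w)\|_\infty-\gamma(u),\tag{3.2}$$

$$\theta_c(u)\triangleq\min_{w\in G}\Pi_c(u,w).\tag{3.3}$$

The minimum exists because $G$ is weakly compact in $L_2$ and each $d^j(u,\cdot)$ is weakly continuous. Taking $w=u$ shows that $\theta_c(u)\le0$.

**Lemma 2:** For every $u\in G$ and $c>0$ there is a $\mu\in\mathbb R^m$, with $\|\mu\|_1\le1$, such that

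$$d^0(u,w)/c+\langle\mu,\,g(u)+d(u,w)\rangle\ \ge\ \gamma(u)+\theta_c(u)\quad\text{for all } w\in G.\tag{3.4}$$

**Proof:** As $w$ ranges over $G$, the points

$$\big(d^0(u,w)/c-\gamma(u)-\theta_c(u),\ \ g(u)+d(u,w)\big)$$

form a convex set in $\mathbb R\times\mathbb R^m$. By (3.3) this set misses the convex cone $\{(s,y)\mid s+\|y\|_\infty<0\}$. Hence some nonzero linear form $\nu s+\langle\mu,y\rangle$ is nonnegative on the set and nonpositive on the cone. Taking $s=-1$ and $\|y\|_\infty<1$ gives $\|\mu\|_1\le\nu$. So $\nu>0$, and scaling to $\nu=1$ yields (3.4). □

Fix $\beta\in(0,1)$. When $\Pi_c(u,w)<0$, the *Armijo step* from $u$ towards $w$ leads to $u+\lambda(w-u)$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

$$\gamma_c(u+\lambda(w-u))-\gamma_c(u)\le\lambda\,\Pi_c(u,w)/4.\tag{3.5}$$

**Lemma 3:** For all $c,\delta>0$ there is an $\eta>0$ such that, whenever $\Pi_c(u,w)\le-\delta$, the Armijo step exists and reduces $\gamma_c$ by at least $\eta$.

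**Proof:** By Lemma 1(ii) and the convexity of the norm, the left side of (3.5) is at most $\lambda\Pi_c(u,w)+o(\lambda)$, uniformly in $u$ and $w$. Choose a power $\bar\lambda$ of $\beta$ at which the remainder is at most $3\bar\lambda\delta/4$. Then $\bar\lambda$ satisfies (3.5), so the step length is at least $\bar\lambda$, and $\eta=\bar\lambda\delta/4$ will do. □

## IV. THE COMPLETE ALGORITHM

We write the two algorithms of [1] as one.

**Algorithm**

**Data:** $u_0\in G$, $\beta\in(0,1)$, $\varepsilon_0\ge0$, $\tau\in(0,\infty]$, $c_0>0$, and a map $\zeta$ for which $c_0,\zeta(c_0),\zeta(\zeta(c_0)),\dots$ increases strictly to $\infty$.

**Step 0:** Set $i=0$.

**Step 1:** Find a $w_i\in G$ for which $p_i\triangleq\Pi_{c_i}(u_i,w_i)$ satisfies

$$p_i-\varepsilon_i\le\theta_{c_i}(u_i).\tag{4.1}$$

**Step 2:** Perform the first of the following operations which applies. The other two of $u,c,\varepsilon$ keep their values.

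- (a) If $p_i-\varepsilon_i+\min\{\gamma(u_i),\tau\}/c_i>0$, set $c_{i+1}=\zeta(c_i)$.
- (b) If $p_i>-\varepsilon_i$ or $p_i=0$, set $\varepsilon_{i+1}=\varepsilon_i/2$.
- (c) Otherwise, obtain $u_{i+1}$ by the Armijo step from $u_i$ towards $w_i$, with $c=c_i$.

**Step 3:** Increase $i$ by one and return to Step 1.

For $\varepsilon_0=0$ and $\tau=\infty$ this is the conceptual Algorithm 1 of [1], with stopping represented by endless repetition of (b). For $\varepsilon_0>0$ and $\tau<\infty$ it is the implementable Algorithm 2. The only property required of the inner solver is (4.1), which is [1, (3.14), (3.15)]. We have corrected two evident misprints: the penalty function is that of [1, (2.8)] rather than (2.12b), and Step 3 of Algorithm 2 leads to Step 4.

Our counter advances at every pass, so $\{u_i\}$ is the sequence of [1] with repetitions. If that sequence is infinite, the two have the same accumulation points. If it is finite, $\{u_i\}$ is eventually equal to its last term.

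## V. CONVERGENCE IN THE SENSE OF CONTROL MEASURES

The following alternative needs no constraint qualification.

**Theorem 1:** Let Assumptions 1–3 hold, and let $K$ be the set of passes at which the Algorithm performs (a).

(i) If $K$ is finite, every accumulation point i.s.c.m. of $\{u_i\}$ lies in $\hat\Delta$.

(ii) If $K$ is infinite, no accumulation point i.s.c.m. of $\{u_i\}_{i\in K}$ is regular.

**Proof:** Let $\mu_i$ be the multiplier given by Lemma 2 for $u_i$ and $c_i$.

(i) After discarding finitely many passes, we may suppose that (a) never occurs and that $c_i=c$. Then $\gamma_c(u_i)$ is nonincreasing and bounded. By Lemma 3, for each $\delta>0$ only finitely many passes of type (c) have $p_i\le-\delta$.

It follows that $\varepsilon_i\to0$: either (b) occurs infinitely often, or all late passes are of type (c), and at these $\varepsilon_i\le-p_i$. Since passes of type (b) have $p_i\ge-\varepsilon_i$, we obtain $\limsup(\varepsilon_i-p_i)\le0$. But (4.1) and the failure of the condition in (a) give

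$$0\le-\theta_c(u_i)\le\varepsilon_i-p_i,\qquad 0\le\min\{\gamma(u_i),\tau\}/c\le\varepsilon_i-p_i.$$

Hence $\theta_c(u_i)\to0$ and $\gamma(u_i)\to0$.

Given an accumulation point $v$, take a subsequence along which $u_i\to v$ and $\mu_i\to\mu$. By Lemma 1(i), $g(v)=0$, and for each fixed $w$ the limit of (3.4) is (2.6) with $\psi=c\mu$.

(ii) Now $c_i\to\infty$. For $i\in K$, (4.1) and the condition in (a) give $0\ge\theta_{c_i}(u_i)>-\gamma(u_i)/c_i$. Thus $\gamma(u_i)>0$, and (3.4) yields

$$d^0(u_i,w)/c_i+\langle\mu_i,\,g(u_i)+d(u_i,w)\rangle\ \ge\ (1-1/c_i)\,\gamma(u_i)\quad\text{for all } w\in G.\tag{5.1}$$

Put $e_i=g(u_i)/\gamma(u_i)$, so that $\|e_i\|_\infty=1$. The choice $w=u_i$ in (5.1) shows that $\langle\mu_i,e_i\rangle\ge1-1/c_i$.

Given an accumulation point $v$, take a subsequence of $K$ along which $u_i\to v$, $\mu_i\to\mu$ and $e_i\to e$. By Lemma 1(i), we have in the limit $g(v)=\gamma(v)e$ and

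$$1\le\langle\mu,e\rangle\le\|\mu\|_1\le1,\tag{5.2}$$

$$\langle\mu,\,g(v)+d(v,w)\rangle\ge\gamma(v)\quad\text{for all } w\in G.\tag{5.3}$$

Choose $\sigma^j=\pm1$ with $\sigma^je^j\ge0$, so that also $\sigma^jg^j(v)\ge0$. Equality in (5.2) forces $\mu^j=\sigma^j|\mu^j|$ and $\sum_j|\mu^j|=1$. The left side of (5.3) is therefore a convex combination of the numbers $\sigma^j[g^j(v)+d^j(v,w)]$. Hence no $w$ satisfies (2.7), and $v$ is not regular. □

**Theorem 2** (Theorem 8 of [1]): Under Assumptions 1–3 and 4′, the Algorithm raises the penalty parameter only finitely often. The sequence $\{u_i\}$ has accumulation points i.s.c.m., and all of them lie in $\hat\Delta$.

**Proof:** If $K$ were infinite, Proposition 1 and Theorem 1(ii) would produce a relaxed control which is not regular. So $K$ is finite, and Proposition 1 and Theorem 1(i) give the rest. □

**Theorem 3** (Theorems 5 and 6 of [1]): Let Assumptions 1–4 hold.

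(i) If the Algorithm takes only finitely many Armijo steps, its last control lies in $\Delta$.

(ii) If $\{c_i\}$ is bounded, every $L_\infty$ accumulation point of $\{u_i\}$ lies in $\Delta$.

(iii) If $\{c_i\}$ is unbounded, $\{u_i\}_{i\in K}$ has no $L_\infty$ accumulation point.

**Proof:** An $L_\infty$ accumulation point is an accumulation point i.s.c.m., and it is regular because it lies in $G$. So (ii) and (iii) follow from Theorem 1. In case (i) the sequence is eventually constant, so (iii) shows that $\{c_i\}$ is bounded, and (ii) applies. □

## VI. CONCLUSION

Both assertions of the Mayne–Polak theorem are limits of the inequality (3.4). When $c$ is eventually constant, the limit is the multiplier rule. When $c\to\infty$, it violates the constraint qualification. Since the comparison control $w$ is held fixed in these limits, neither $\theta_c$ nor the test has to be extended to relaxed controls, and no convergence of reachable sets is needed. The proof of Theorem 2 uses regularity only at accumulation points of the controls at which $c$ is raised.

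## APPENDIX

The following example plays no part in the proofs above. It shows that both conclusions of Theorem 8 of [1] can fail if Assumption 4′ is replaced by Assumption 4. It uses the freedom, which the conceptual algorithm allows, to select any minimizer in Step 1.

**Proposition 2:** There is a problem satisfying Assumptions 1–4, and an infinite run of the conceptual algorithm on it, for which $c_i\to\infty$ and no accumulation point i.s.c.m. lies in $\hat\Delta$.

**Proof:** Let $m=1$, $\Omega=[-1,1]^2$, $u=(\alpha,\rho)$, $\xi=0$, and

$$\dot x_1=\alpha,\qquad\dot x_2=\rho,\qquad\dot x_3=\sin^2x_2+1-\rho^2,$$

$$h^0(x)=-x_1,\qquad h^1(x)=(x_1)_+^2-(x_3-x_1)_+^2,$$

where $s_+=\max\{s,0\}$. Assumptions 1–3 hold. Write $A=x_1(1)$ and $E=x_3(1)$.

*Assumption 4 holds.* Every ordinary control has $0<E<2$, since $E=0$ would require both $x_2\equiv0$ and $|\rho|=1$ almost everywhere. Therefore

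$$D\triangleq\frac{\partial h^1}{\partial x_1}(x(1))=2A_++2(E-A)_+\ge2E>0,$$

and $g^1(u)$ has the sign of $A-E/2$. If $\sigma=\pm1$ and $\sigma g^1(u)\ge0$, then $\sigma A\ge\sigma E/2>-1$. The control $w=(-\sigma,\rho)$ gives $\sigma d^1(u,w)=-(1+\sigma A)D<0$, which is (2.7).

*The run.* Let $A_k=2^{-k-1}$ and $U_k=(A_k,\rho_k)$, where $\rho_k$ equals $1$ and $-1$ alternately on consecutive intervals of length $A_k$. For this control, $A=A_k$ and $E\le A_k^2<A_k$, so $h^1(x)=x_1^2$ near the terminal state. Writing $s=\int_0^1w_1\,dt-A_k$, where $w_1$ is the first component of $w$, we have

$$\Pi_c(U_k,w)=-s/c+|A_k^2+2A_ks|-A_k^2.\tag{A1}$$

Take $\zeta(c)=2c$, $c_0=1$ and $u_0=U_0$. Suppose the algorithm is at $U_k$ with $c=1/(2A_k)$, as it is initially. Then (A1) is nonnegative, so $\theta_c(U_k)=0$. Since $\gamma(U_k)>0$, the parameter is doubled to $c=1/A_k$.

The minimum of (A1) is now $-A_k^2/2$. It is attained when $s=-A_k/2$, and so at $w=U_{k+1}$, which we select. Since $-A_k^2/2+A_k^3\le0$, operation (a) does not apply, and (c) is performed. The full step changes $\gamma_c$ by $-A_k^2/4\le-A_k^2/8$ and is accepted. The algorithm is now at $U_{k+1}$ with $c=1/(2A_{k+1})$. By induction, $c_i\to\infty$.

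*The accumulation points.* By Lemma 1(i), applied to the coordinate functions, every accumulation point $v$ has $A=E=0$. There $\nabla h^1=0$, so $d^1(v,w)=0$ for all $w$. However, $d^0(v,w)=-1$ for $w\equiv(1,0)$. Thus (2.6) holds for no $\psi$. □
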